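# Global Maximum Likelihood Recovery for the Spiked Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spiked mixture model (SMM) describes randomly scaled, noisy copies of $K$ signals in $\mathbb R^d$. Its expectation-maximization (EM) algorithm is known to have stationary limit points when the sample size satisfies $N\ge d\ge K+1$. We prove that, after a polynomial-time initialization, the same algorithm converges geometrically to the global maximum likelihood estimate, and that this estimate recovers every signal. The noise variance is unknown, and $K$ may be much larger than $d$. For every fixed signal-to-noise ratio $s$ and relative separation $\delta$, however small, the sample size and running time are polynomial in $d$, $K$, and the inverse of the smallest weight. For weights of order $1/K$, large $K$, and $s\le1/2$, the dependence on $K$ is $K^{O(\delta^{-1}\ln(1/s))}$. A lower bound for all estimators shows that this exponent is optimal up to a factor $O(\ln(1/\delta))$.

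## I. Introduction

In imaging mass spectrometry, hyperspectral imaging, and multi-antenna communication, a measurement often shows one of many reference signals at an uncontrolled amplitude. Under strong noise, a single measurement does not reveal which signal produced it. The signals must then be recovered without first clustering the data.

Delacour et al. [1] proposed the SMM for this task. It is a centered, rank-one version of the mixtures of Tipping and Bishop [2], with a common noise variance. They derived an EM algorithm [3] with an exact M-step. For $N\ge d\ge K+1$, they proved that almost surely its likelihood values converge and its limit points are stationary. This leaves open whether the likelihood is maximized, how many iterations are needed, and whether the signals are recovered.

General results on Gaussian mixture models (GMMs) do not settle these questions. The algorithm of Moitra and Valiant [4] is polynomial only for fixed $K$. The EM guarantees of [5], [6] concern well-separated and univariate mixtures, respectively. For location mixtures, Doss et al. [7] compare Hellinger distance with moment tensors, with constants of size $K^{O(K)}$; see [8], [9] for recent efficient density estimators.

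The closest algorithmic work is the implicit moment method of Li and Liu [10], generalized by Diakonikolas and Kane [11]. The latter obtain density estimates for noisy regression mixtures, and parameter estimates for location mixtures whose separations are comparable and at least of order $\sqrt{\ln K}$. A recent preprint [12] also treats regression mixtures in polynomial time. Our initialization uses the recursive projections of [10], [11].

A good initialization does not exclude better likelihood maxima elsewhere. Our main new ingredient does. It is a stability inequality that bounds parameter error linearly by Hellinger distance, against every competing $K$-spike model, with a constant polynomial in $K$. Its hardest case is $K\ge d$, where the covariance matrix no longer determines the noise level.

Section II states the main theorem and derives it from three lemmas, which are proved in the appendices. Section III gives the lower bound and a comparison with location mixtures.

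## II. Global convergence of EM for the spiked mixture model

Let $d\ge2$. In the SMM,
$$
y=\alpha x_k+\sigma g_0\quad\text{with probability }\pi_k,\qquad k\in[K],\tag{1}
$$
where $\alpha\sim\mathcal N(0,1)$, $g_0\sim\mathcal N(0,I)$, and the label are independent. The parameter $\theta=(x_1,\dots,x_K,\pi,\sigma^2)$ ranges over all spikes $x_k\in\mathbb R^d$, all probability vectors $\pi$, and all $\sigma^2>0$. The density is $p_\theta=\sum_k\pi_k\phi_k$, where $\phi_k$ is that of $\mathcal N(0,x_kx_k^T+\sigma^2I)$. We observe independent samples $y_1,\dots,y_N$ from $p_{\theta^\star}$ and set $\ell(\theta)=N^{-1}\sum_i\ln p_\theta(y_i)$.

An EM step computes $\rho_k^{[i]}=\pi_k\phi_k(y_i)/p_\theta(y_i)$ at $\theta^{[t]}$. It takes $\theta^{[t+1]}$ to be any maximizer of
$$
\mathcal Q(\theta;\theta^{[t]})=N^{-1}\sum_{i,k}\rho_k^{[i]}\ln\big(\pi_k\phi_k(y_i)\big).
$$
The gain in $\ell$ is at least the gain in $\mathcal Q$ [3]. Put $\gamma_k=\sum_i\rho_k^{[i]}$ and $A_k=\sum_i\rho_k^{[i]}y_iy_i^T$, and set spikes of zero weight to zero. By [1, Sec. II], every maximizer has $\pi_k=\gamma_k/N$ and
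$$
\sigma^2=\frac{\sum_i\|y_i\|^2-\sum_{k\in S}\lambda_k}{dN-\sum_{k\in S}\gamma_k},\qquad
x_k=\begin{cases}\sqrt{\lambda_k/\gamma_k-\sigma^2}\;v_k,&k\in S,\\0,&k\notin S,\end{cases}\tag{2}
$$
for some $S\subseteq[K]$ and eigenpairs $(\lambda_k,v_k)$ of $A_k$ with $\|v_k\|=1$. The algorithm of [1] finds a maximizer in polynomial time, and we use it unchanged. Running times count real arithmetic, elementary functions, Gaussian draws, and symmetric eigendecompositions.

Define
$$
R=\max_k\|x_k^\star\|>0,\qquad s=R^2/\sigma^{\star2},\qquad w=\min_k\pi_k^\star>0.
$$
For $\delta\in(0,1]$, call $\theta^\star$ *$\delta$-separated* if the $2K$ points $\pm x_k^\star$ are pairwise at least $\delta R$ apart. Linearly dependent and even collinear spikes are allowed. Let $\operatorname{dist}$ be the Euclidean distance between the vectors $(x_k/R,\pi,\sigma^2/R^2)$, minimized over labels and signs. Derivatives are taken within the affine space $\sum_k\pi_k=1$, and $\mathcal I$ is the Fisher information at $\theta^\star$. For a failure probability $\eta\in(0,1)$, put
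$$
\Lambda=\frac{d(1+s)}{\eta}\left(\frac3{\delta w}\right)^{\delta^{-1}\ln(3+1/s)}.\tag{3}
$$

**Theorem II.1.** *There is a universal constant $C$ with the following property. Let $\theta^\star$ be $\delta$-separated and $N\ge\Lambda^C$. Algorithm 1, given only the data and $K$, computes $\theta^{[0]}$ in time polynomial in $N,d,K$. With probability at least $1-\eta$:*

1. *The likelihood has a global maximizer $\hat\theta$, unique up to labels and signs.*
2. *The EM iterates satisfy $\operatorname{dist}(\theta^{[t]},\hat\theta)\le\exp(-t/\Lambda^C)$ for all $t\ge1$.*
3. *For suitable labels and signs,*
$$
(\hat\theta-\theta^\star)^T\mathcal I(\hat\theta-\theta^\star)\le\frac{CKd}{\eta N},\qquad
\operatorname{dist}(\hat\theta,\theta^\star)\le\frac{\Lambda^C}{\sqrt N}.
$$

For a polynomial $P$ with homogeneous parts $P_l$, define
$$
P^\sharp=\sum_{l\text{ even}}P_l/(l-1)!!,\qquad(-1)!!=1.\tag{4}
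$$
This division cancels the moments of $\alpha$. The algorithm cancels the additive noise by adding imaginary noise, a device used by Stefanski [13]. Its steps 3 and 4 are the classical extraction of atoms from multiplication matrices; see, e.g., [14].

---

**Algorithm 1: Initialization of EM**

INPUT: $y_1,\dots,y_N$ and $K$. Write $n=2K$ and $\bar x=(1,x)$.

FOR each integer $1\le L\le\ln N$ and all $R_0,\sigma_0\in\{j\|y_1\|/\sqrt N:j\in[N]\}$:

1. Split $y_2,\dots,y_N$ into $L+1$ nearly equal blocks. The *estimate* of a polynomial $P$ from a block is the average of $\operatorname{Re}P^\sharp((y_i+\mathrm i\sigma_0g_i)/R_0)$, with independent $g_i\sim\mathcal N(0,I)$. Matrices are estimated entrywise.
2. Set $\psi_0=1$. For $l=1,\dots,L$, put $\varphi_l(x)=\psi_{l-1}(x)\otimes\bar x$ and estimate $\varphi_l\varphi_l^T$ from block $l$. Let $U_l$ hold the top $\min(n,\dim\varphi_l)$ orthonormal eigenvectors, and set $\psi_l=U_l^T\varphi_l$.
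3. Put $\psi=\psi_L$. From the last block, compute estimates $\hat B_0$ of $\psi\psi^T$ and $\hat B_i$ of $\langle e_i,x\rangle\psi\psi^T$ for $i\in[d]$. Set $\hat X_i=\hat B_0^{-1/2}\hat B_i\hat B_0^{-1/2}$.
4. Draw $g\sim\mathcal N(0,I)$. Let $o_1,\dots,o_K$ be the top unit eigenvectors of $\sum_i\langle e_i,g\rangle\hat X_i$, and put $\hat z_k=(o_k^T\hat X_io_k)_{i\le d}$.
5. Record the candidate $x_k=R_0\hat z_k$, $\pi_k\propto\|\hat B_0^{-1/2}\psi(\hat z_k)\|^{-2}$, $\sigma=\sigma_0$. Skip the run if a step is undefined.

OUTPUT: the candidate of largest likelihood, or an arbitrary parameter if there is none.

---

The polynomials are never expanded in $d$ variables. To evaluate $P^\sharp(z)$, run the recursion on $tz$ with $t$ an indeterminate, and apply (4) to the resulting univariate polynomial. The running time is therefore polynomial.

Both algorithms commute with rescaling, so **from now on $R=1$**. The symbols $C$ and $O(1)$ denote universal constants. Note that $\Lambda$ bounds each of $d$, $3K$, $3/(\delta w)$, $1/\eta$, $\sigma^{\star2}$, and $1/\sigma^{\star2}$. Write
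$$
h(\theta)^2=\int(\sqrt{p_\theta}-\sqrt{p_{\theta^\star}})^2 .
$$

The first lemma replaces the condition $N\ge d\ge K+1$ in the variance bound of [1] by the sharp condition $N\ge K+1$.

**Lemma II.2.** *Let $N\ge K+1$, $Y=\max_i\|y_i\|$, and $\kappa=\min_{i<j\le K+1}\lambda_2(y_iy_i^T+y_jy_j^T)$, where $\lambda_2$ is the second largest eigenvalue. Almost surely $\kappa>0$, the likelihood attains its maximum, and every M-step output satisfies*
$$
\|x_k\|\le Y,\qquad \kappa/(dN)\le\sigma^2\le Y^2.
$$
*If $N\le K$, the likelihood is unbounded.*

**Lemma II.3 (stability).** *If $\theta^\star$ is $\delta$-separated, then every parameter $\theta$ satisfies*
$$
\min\{1,\operatorname{dist}(\theta,\theta^\star)\}\le\Lambda^{O(1)}h(\theta).
$$

**Lemma II.4.** *Under the hypotheses of Theorem II.1, with probability at least $1-\eta/2$, some candidate of Algorithm 1 lies within $\Lambda^{O(1)}/\sqrt N$ of $\theta^\star$.*

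We now prove Theorem II.1. Its constant $C$ is chosen last.

*a) Curvature near the truth:* Differentiability in quadratic mean gives $h(\theta^\star+u)^2=u^T\mathcal Iu/4+o(\|u\|^2)$. Lemma II.3 therefore implies $\mathcal I\succeq\lambda I$ for some $\lambda=\Lambda^{-O(1)}\le1$.

On the ball $\mathcal B$ of radius $1/(2\Lambda)$ about $\theta^\star$, the weights and $\sigma^2$ are at least $1/(2\Lambda)$. Up to a constant,
$$
-2\ln\phi_k(y)=(d-1)\ln\sigma^2+\ln(\sigma^2+\|x_k\|^2)+\frac1{\sigma^2}\Big(\|y\|^2-\frac{\langle x_k,y\rangle^2}{\sigma^2+\|x_k\|^2}\Big).
$$
Thus the first three parameter derivatives of $\ln(\pi_k\phi_k(y))$ and $\ln p_\theta(y)$ are bounded on $\mathcal B$ by $\Lambda^{O(1)}(1+\|y\|^2)^3$. This envelope has second moment $\Lambda^{O(1)}$.

By three applications of Markov's inequality, with probability at least $1-\eta/4$ the sample mean of the envelope is at most some $\beta=\Lambda^{O(1)}\ge1$, and
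$$
\|\nabla^2\ell(\theta^\star)+\mathcal I\|\le\frac{\Lambda^{O(1)}}{\sqrt N},\qquad
\nabla\ell(\theta^\star)^T\mathcal I^{-1}\nabla\ell(\theta^\star)\le\frac{12K(d+1)}{\eta N}.\tag{5}
$$
On $\mathcal B$, the number $\beta$ then bounds the first three derivatives of $\ell$ and of every $\mathcal Q(\cdot;\theta')$. With $r=\lambda/(8\beta\Lambda)$, it follows that
$$
-\nabla^2\ell(\theta)\succeq\mathcal I/2\succeq(\lambda/2)I\qquad\text{for }\|\theta-\theta^\star\|\le2r.\tag{6}
$$

*b) Exclusion of distant parameters:* By Lemma II.3, there is $h_0=\Lambda^{-O(1)}$ such that $\operatorname{dist}(\theta,\theta^\star)\ge r/2$ implies $h(\theta)\ge h_0$. We claim that, with probability at least $1-\eta/4$, every M-step output satisfies
$$
\ell(\theta)\ge\ell(\theta^\star)-h_0^2/4\quad\Longrightarrow\quad\operatorname{dist}(\theta,\theta^\star)<r.\tag{7}
$$
We use a standard covering argument for likelihood ratios; compare [15].

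Every unit projection of $y$ has density at most $1/\sigma^\star$. Hence, with probability at least $1-\eta/8$, we have $Y\le N$, and for $i<j\le K+1$ both $\|y_i\|$ and the distance from $y_j$ to $\mathbb Ry_i$ are at least $\Lambda^{-O(1)}$. The smaller eigenvalue of a $2\times2$ Gram matrix is at least its determinant divided by its trace. Lemma II.2 thus places all M-step outputs in the set
$$
\{\|x_k\|\le N\text{ for all }k,\quad N^{-4}\le\sigma^2\le N^2\}.
$$

On this set, $\ln\phi_k(y)$ is $N^{O(1)}$-Lipschitz in $(x_k,\sigma^2)$ when $\|y\|\le N$. Round these coordinates to a grid of mesh $N^{-O(1)}$. Round each $(1-1/N)\pi_k$ up to a multiple of $1/(KN)$, and give the remaining mass to the first component. This yields a deterministic grid of $N^{O(Kd)}$ parameters. Each $\theta$ in the set has a grid point $\theta'$ within $3/N$ with $\ell(\theta')\ge\ell(\theta)-3/N$.

A violation of (7) produces a grid point with $h(\theta')\ge h_0$ and $\ell(\theta')\ge\ell(\theta^\star)-h_0^2/2$. For a fixed grid point, Markov's inequality for the square root of the likelihood ratio bounds the probability of this by
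$$
e^{Nh_0^2/4}(1-h_0^2/2)^N\le e^{-Nh_0^2/4}.
$$
A union bound proves the claim.

*c) The global maximizer:* A global maximizer $\theta$ exists by Lemma II.2. It maximizes $\mathcal Q(\cdot;\theta)$, since otherwise an EM step would increase $\ell$. After its zero-weight spikes are set to zero, it therefore obeys (7). Since $r<w$, it has no zero weights. By (6), it is unique up to labels and signs. Let $\hat\theta$ be its copy within $r$ of $\theta^\star$.

For $u=\hat\theta-\theta^\star$, (6) gives
$$
0\le\ell(\hat\theta)-\ell(\theta^\star)\le\langle\nabla\ell(\theta^\star),u\rangle-u^T\mathcal Iu/4.
$$
Cauchy–Schwarz and (5) yield $u^T\mathcal Iu\le192K(d+1)/(\eta N)$. This proves assertions 1 and 3.

*d) Convergence of the iterates:* By Lemma II.4, some candidate is within $\min\{r,h_0^2/(4\beta)\}$ of $\theta^\star$. Hence $\ell(\theta^{[0]})\ge\ell(\theta^\star)-h_0^2/4$. By monotonicity and (7), every $\theta^{[t]}$ with $t\ge1$ lies within $r$ of $\theta^\star$ after a change of labels and signs.

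The gradient of $\mathcal Q(\cdot;\theta^{[t]})$ at $\theta^{[t]}$ is $G_t=\nabla\ell(\theta^{[t]})$. Since $\nabla\ell(\hat\theta)=0$, we have $\|G_t\|\le2\beta r$, so $\theta^{[t]}+G_t/\beta\in\mathcal B$. The exact M-step gains at least as much in $\mathcal Q$ as this point does. Together with (6), this gives
$$
\ell(\theta^{[t+1]})-\ell(\theta^{[t]})\ge\frac{\|G_t\|^2}{2\beta}\ge\frac{\lambda}{2\beta}\big(\ell(\hat\theta)-\ell(\theta^{[t]})\big).
$$
The gap at $t=1$ is at most $2\beta r^2$. Using (6) again,
$$
\operatorname{dist}(\theta^{[t]},\hat\theta)^2\le\frac{8\beta r^2}{\lambda}\Big(1-\frac\lambda{2\beta}\Big)^{t-1}\le\Big(1-\frac\lambda{2\beta}\Big)^t.
$$
This proves assertion 2. ∎

## III. Comparison with other estimators and with location GMMs

### A. A lower bound for signal estimation

For $s\le1/2$, $w\ge1/(2K)$, and $K\ge1/\delta$, Theorem II.1 requires $(d/\eta)^{O(1)}K^{O(\delta^{-1}\ln(1/s))}$ samples. No estimator can improve the exponent of $K$ by more than a factor $O(\ln(1/\delta))$. The proof matches moments by counting dimensions, in the spirit of Regev and Vijayaraghavan [16].

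**Theorem III.1.** *Let $\delta\le1/30$, $s\le1/2$, $\ln K\ge\ln^2(1/\delta)$, and $d\ge r+1$, where $r=\lceil\ln(K+1)/\ln(1/\delta)\rceil$. There are two $\delta$-separated models with $K$ unit spikes, noise variance $1/s$, and weights at least $1/(2K)$, with the following property. Any estimator that achieves distance less than $\delta/2$ with probability at least $2/3$ under both needs*
$$
N\ge\tfrac13K^{\ln(1/s)/(60\,\delta\ln(1/\delta))}.
$$

*Proof.* A cap of chordal radius $\delta$ on the sphere $S^r$ has normalized area at most $\delta^r/2$. A maximal symmetric packing therefore has at least $\delta^{-r}\ge K+1$ antipodal pairs. Choose $u_1,\dots,u_{K+1}\in S^r$ so that the points $\pm u_j$ are pairwise at least $\delta$ apart.

Since $r\ge\ln(1/\delta)$ and $K\ge\delta^{1-r}/2$, we have $K^{1/r}\ge1/(2e\delta)$. For $J=\lfloor r/(60\delta)\rfloor$, the symmetric tensors of order $2J$ on $\mathbb R^{r+1}$ form a space of dimension
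$$
\binom{2J+r}{r}\le\Big(\frac e{15\delta}\Big)^r\le K.
$$
Hence $\sum_jc_ju_j^{\otimes2J}=0$ for some $c$ with $\sum_j|c_j|=1$. Taking partial traces gives the same identity in every lower even order, including $\sum_jc_j=0$.

Choose $a,b$ with $c_a\ge1/(2K)$ and $c_b\le-1/(2K)$. Give $u_j$ the weight
$$
\max(\pm c_j,0)+\frac{\mathbf 1\{j\ne a,b\}}{2(K-1)}
$$
in the model $p_\pm$. Then $p_+$ omits only $u_b$ and $p_-$ omits only $u_a$, so their parameters are at least $\delta$ apart.

Let $\phi_0$ be the density of $\mathcal N(0,I/s)$, and let $\alpha,\alpha'$ be independent amplitudes. By Cauchy–Schwarz,
$$
\begin{aligned}
\|p_+-p_-\|_{L^1}^2&\le\int\frac{(p_+-p_-)^2}{\phi_0}=\sum_{j,k}c_jc_k\,\mathbb E\,e^{s\alpha\alpha'\langle u_j,u_k\rangle}\\
&=\sum_{l>J}\frac{(\mathbb E\alpha^{2l})^2}{(2l)!}s^{2l}\Big\|\sum_jc_ju_j^{\otimes2l}\Big\|_F^2\le\frac{s^{2J+2}}{1-s^2}.
\end{aligned}\tag{8}
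$$
The total variation distance between the two $N$-sample laws is thus at most $Ns^{J+1}$. The estimator distinguishes them, so $Ns^{J+1}\ge1/3$. Finally, $J+1\ge\ln K/(60\delta\ln(1/\delta))$. ∎

### B. The effect of random scaling

Replace $\alpha$ by a random sign. The two models become spherical location GMMs with the same signals and signal-to-noise ratio. The series in (8) is now at most $2/(2J+2)!$, so recovery needs $K^{\Omega(\ln\ln K)}$ samples. With Gaussian amplitudes and fixed $s,\delta$, Theorem II.1 recovers these same signals from polynomially many samples. Random scaling therefore removes a superpolynomial barrier of the kind found in [16].

## IV. Conclusion

For separated spikes, the EM algorithm of [1] can be initialized so that it computes the global maximum likelihood estimate in polynomial time. This holds for any number of spikes and at any fixed signal-to-noise ratio. We have not optimized the universal constants, and we make no claim about random initialization. The factor $\ln(1/\delta)$ between the two exponents remains open.

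## Appendix A. Proof of Lemma II.2

Almost surely no two observations are collinear, so $\kappa>0$. Given any $K$ lines through the origin, two of $y_1,\dots,y_{K+1}$ share a nearest line. Their squared distances to it sum to at least $\kappa$.

Consequently, the quadratic terms of $-2N\mathcal Q$ sum to at least $\kappa/\sigma^2$, and $\mathcal Q$ attains its maximum. Applied to the lines $\mathbb Rv_k$, the same observation shows that the numerator in (2) is at least $\kappa$. This numerator is at most $NY^2$, the denominator lies in $[N,dN]$, and $\lambda_k\le\gamma_kY^2$. The stated bounds follow.

An EM step maps every parameter into this compact set without decreasing $\ell$, so $\ell$ attains its maximum. If $N\le K$, take $x_i=y_i$ for $i\le N$ and equal weights. As $\sigma\to0$, each $p_\theta(y_i)$ grows at least like $\sigma^{1-d}$. ∎

## Appendix B. Polynomial moments

Fix a large universal constant $C_0$ and put
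$$
V=3+\sigma^{\star2},\qquad m=\Big\lceil\frac{C_0}\delta\ln\frac3{\delta w}\Big\rceil,\qquad H=\frac mw,\qquad\varepsilon=2e^{-m\delta/3}.
$$
Then $(CV)^m$, $H$, and $1/\varepsilon$ are at most $\Lambda^{O(1)}$, and $n=2K\le H$.

Exponents of $\Lambda$ may depend on $C_0$. **The constants in exponents of $H$, and in expressions $C^m$, will not.** With $X=3/(\delta w)\ge3$, we have $H\le(C_0+1)X^2$ and $\varepsilon\le2X^{-C_0/3}$. We can therefore choose $C_0$ so that $\varepsilon$ is smaller than each of the finitely many negative powers of $H$ needed below.

All polynomials on $\mathbb R^d$ will have degree at most $10m$. For $P=\sum_l\langle A_l,x^{\otimes l}\rangle$ with symmetric tensors $A_l$, put $\|P\|_1=\sum_l\|A_l\|_F$. This norm is submultiplicative and dominates $\|P\|_\infty$, the supremum on the unit ball. Define
$$
\mu_\theta=\sum_k\frac{\pi_k}2(\delta_{x_k}+\delta_{-x_k}),\qquad DP(x)=\frac12\int_0^1(\Delta P)(tx)\,dt,
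$$
where $\delta_x$ is a point mass, and write $\mu(P)=\int P\,d\mu$. For homogeneous $P$ of degree $l\ge2$, we have $DP=\Delta P/(2l-2)$. Hence $(DP)^\sharp=\frac12\Delta(P^\sharp)$.

The Markov–Kellogg inequality [17] states that $\|\partial_uP\|_\infty\le(\deg P)^2\|P\|_\infty$ for unit vectors $u$, in every dimension. It gives
$$
\|DP\|_\infty\le d(10m)^4\|P\|_\infty.\tag{9}
$$
Call $\theta$ *tame* if $\sigma^2\le8V$ and $\|x_k\|^2\le8V$ for all $k$. The true parameter is tame.

**Lemma B.1.** *Let $y\sim p_\theta$ and $g\sim\mathcal N(0,I)$ be independent. Let $\sigma_0\ge0$ and $\tau=\sigma^2-\sigma_0^2$. Then*
$$
\mathbb EP^\sharp(y+\mathrm i\sigma_0g)=\mu_\theta(e^{\tau D}P).
$$
*If $\theta$ is tame and $|\tau|d\le16V$, then $\mathbb E|P^\sharp(y+\mathrm i\sigma_0g)|^2\le\Lambda^{O(1)}\|P\|_1^2$.*

*Proof.* Condition on the label $k$. The vector $y+\mathrm i\sigma_0g$ has the law of $\xi+\sigma_1\zeta$, where
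$$
\xi=\alpha x_k+\sqrt\tau\,g_1,\qquad\zeta=g_2+\mathrm ig_3,\qquad\sigma_1=\min(\sigma,\sigma_0).
$$
Here the $g_j$ are independent standard Gaussian vectors, and $\sqrt\tau$ may be imaginary.

Homogeneous polynomials in $\zeta$ of different degrees are orthogonal. The conditional mean is therefore
$$
\mathbb EP^\sharp(\xi)=\mathbb E(e^{\tau\Delta/2}P^\sharp)(\alpha x_k)=\mathbb E(e^{\tau D}P)^\sharp(\alpha x_k).
$$
By (4), this is the average of $e^{\tau D}P$ over $\pm x_k$.

For a symmetric tensor $B$ of order $j$, we have $\mathbb E|\langle B,\zeta^{\otimes j}\rangle|^2=2^jj!\|B\|_F^2$. Under the additional hypotheses, $\mathbb E\|\xi\|^{2j}\le(CV)^jj!$, because $\mathbb E\|g_1\|^{2j}\le(2d)^jj!$. Hence
$$
\mathbb E|P_l(\xi+\sigma_1\zeta)|^2\le\|A_l\|_F^2\sum_{j=0}^l\binom lj^2j!(2\sigma_1^2)^j\,\mathbb E\|\xi\|^{2(l-j)}\le(CV)^l\,l!\,\|A_l\|_F^2.
$$
For even $l$, we have $l!\le2^l((l-1)!!)^2$. Minkowski's inequality completes the proof. ∎

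For a linear functional $E$ on polynomials, write $M_l(E)=E(x^{\otimes l})$. Call a polynomial *elementary* of degree $l$ if it has the form $\|x\|^{2j}\prod_{i=1}^{l-2j}\langle t_i,x\rangle$ with $\|t_i\|\le1$.

**Lemma B.2.** *If $M_l(E)$ is a sum of at most $b$ product tensors, then $|E(P)|\le\sqrt b\,\|M_l(E)\|_F$ for every elementary $P$ of degree $l$.*

*Proof.* Contract $l-2j$ modes with the $t_i$, and flatten the result to a $d^j\times d^j$ matrix. Its rank is at most $b$, its Frobenius norm is at most $\|M_l(E)\|_F$, and its trace is $E(P)$. ∎

Let $T_m$ be the Chebyshev polynomial and put
$$
q(t)=\frac{T_m(1+\delta^2/8-t/2)}{T_m(1+\delta^2/8)}.
$$
The denominator is at least $\frac12(1+\delta/2)^m\ge1/\varepsilon$. Thus
$$
q(0)=1,\qquad|q|\le1\text{ on }[0,4],\qquad|q|\le\varepsilon\text{ on }[\delta^2/4,4].\tag{10}
$$
Moreover, $|q'|\le m^2/2$ on $[0,4]$, and the absolute coefficients of $q$ sum to at most $C^m$.

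**Lemma B.3.** *Let $z_1,\dots,z_n$ lie in the unit ball, pairwise at least $\delta/2$ apart. The matrix $\Gamma_{jk}=(1+\langle z_j,z_k\rangle)^{2m}$ satisfies $\Gamma\succeq\Lambda^{-O(1)}I$.*

*Proof.* Put $f_j(x)=q(\|x-z_j\|^2)$. By (10), the symmetric matrix $\Phi=(f_j(z_k))$ satisfies $\|\Phi-I\|\le n\varepsilon\le1/2$. Each $f_j$ is a combination of elementary polynomials with absolute coefficients summing to at most $C^m$.

For $E=\sum_kc_k\delta_{z_k}$, we have $c^T\Gamma c=\sum_l\binom{2m}l\|M_l(E)\|_F^2$. Lemma B.2 now gives
$$
\|c\|/2\le\|\Phi c\|\le\sqrt n\max_j|E(f_j)|\le nC^m\sqrt{c^T\Gamma c}.\qquad∎
$$

## Appendix C. Proof of Lemma II.3

Write $h=h(\theta)$, $\mu=\mu_\theta$, $\tau=\sigma^2-\sigma^{\star2}$, and $\mu^\star=\mu_{\theta^\star}=\sum_{j=1}^nw_j\delta_{z_j}$. It suffices to treat $h\le\Lambda^{-C_1}$, where $C_1$ is a large universal constant chosen after $C_0$. Until step e), assume that $\theta$ is tame, so that $|\tau|\le8V$.

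For any function $f$, Cauchy–Schwarz gives
$$
|\mathbb E_\theta f-\mathbb E_{\theta^\star}f|\le h\sqrt{2\mathbb E_\theta|f|^2+2\mathbb E_{\theta^\star}|f|^2}.
$$
Apply this to $f(y)=\mathbb E_gP^\sharp(y+\mathrm i\sigma_0g)$, first with $\sigma_0=\sigma^\star$ and then with $\sigma_0=\sigma$. If $|\tau|d\le16V$, Lemma B.1 yields
$$
|\mu(e^{\tau D}P)-\mu^\star(P)|+|\mu(P)-\mu^\star(e^{-\tau D}P)|\le\Lambda^{O(1)}h\|P\|_1.\tag{11}
$$
If $P$ depends on only two orthonormal coordinates, then (11) holds without this condition on $\tau$. Indeed, projection onto that plane gives tame models of dimension two and does not increase $h$.

Steps a)–c) prove that
$$
|\tau|\le\Lambda^{O(1)}h.\tag{12}
$$
They use the following identity, which comes from $D\langle t,x\rangle^{2j}=j\|t\|^2\langle t,x\rangle^{2j-2}$:
$$
e^{\tau D}\langle t,x\rangle^{2j}=(\langle t,x\rangle^2+\tau\|t\|^2)^j.\tag{13}
$$

*a) The noise level when $d>K$:* For unit $t$, (11) gives
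$$
|\tau+\mu(\langle t,x\rangle^2)-\mu^\star(\langle t,x\rangle^2)|\le\Lambda^{O(1)}h.
$$
Taking $t$ orthogonal to the true spikes bounds $\tau$ above. Taking $t$ orthogonal to the spikes of $\theta$ bounds it below. This proves (12).

*b) A rough bound when $d\le K$:* Let $v$ be a true spike of norm one, and let $u\perp v$ be a unit vector. Put $a=\langle v,x\rangle^2$ and $b=\langle u,x\rangle^2$. At $\pm v$ we have $a=1$ and $b=0$. Separation gives $|\langle v,z_j\rangle|\le1-\delta^2/2$ at every other true atom. For large $C_1$, each use of (11) in this step has error at most $\varepsilon^2$.

Testing $a+b$ gives $2\tau\le1+\varepsilon^2$, so $\tau\le3/4$. Next, let $A(x)$ be the compression of $xx^T+\tau I$ to the plane spanned by $u,v$. By (13), $\mu((t^TAt)^2)\le2$ for unit $t$ in this plane. Three fixed directions determine a symmetric $2\times2$ matrix, so $\mu(\|A\|_F^2)=O(1)$. Since $\tau$ is always an eigenvalue of $A$, we get $|\tau|=O(1)$ and $\mu(b^2)=O(1)$.

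For a univariate polynomial $F$, put $W(t)=F(t)+2(t-\tau)F'(t)$. Substitute $t=v+\xi u$ in (13), and compare the coefficients of $\xi^0$ and $\xi^2$. By linearity,
$$
\begin{aligned}
e^{\tau D}F(a)&=F(a+\tau),\\
e^{\tau D}\big[b(F(a)+2aF'(a))\big]&=\tau F(a+\tau)+bW(a+\tau).
\end{aligned}
$$
Choose
$$
F(t)=(1+c(t-1))\,q(1-t)^2,\qquad c=2q'(0)-\frac1{2(1-\tau)}.
$$
Then $F(1)=1$, $W(1)=0$, and $|c|\le m^2+2$. On $[0,1-\delta^2/2]$, the absolute values of $F,F',W$ are at most $H^{O(1)}\varepsilon$. Applying (11) to $F(a)$, $W(a)^2$, and $b(F(a)+2aF'(a))$ gives
$$
\mu(F(a+\tau))\ge w/2,\qquad\mu(W(a+\tau)^2)\le H^{O(1)}\varepsilon^2,
$$
$$
|\tau\,\mu(F(a+\tau))+\mu(bW(a+\tau))|\le H^{O(1)}\varepsilon.
$$
Cauchy–Schwarz bounds $|\mu(bW(a+\tau))|$ by $H^{O(1)}\varepsilon$. Therefore
$$
|\tau|\le H^{O(1)}\varepsilon.\tag{14}
$$

*c) A linear bound when $d\le K$:* Since $d\le H$, (14) makes (11) available for all polynomials. Define
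$$
f_0(x)=\langle u,x\rangle\,q(1-\langle v,x\rangle^2),\qquad f_j(x)=q(\|x-z_j\|^2)\quad(j\in[n]).
$$
These functions are bounded by one on the unit ball. We first show that any linear combinations $f,g$ of them with coefficients in $[-1,1]$ satisfy
$$
|\mu(fg)-\mu^\star(fg)+\tau\mu^\star(D(fg))|\le\Lambda^{O(1)}h+H^{O(1)}\tau^2.\tag{15}
$$
The norm $\|fg\|_1$ can be too large for a direct use of (11), so we use Lemma B.2.

Put $r_0=\lceil m/\ln H\rceil+2$. Then $e^m\le H^{r_0}\le e^mH^3$. Split $E=\mu-\mu^\star e^{-\tau D}$ as $E_1+E_2$, where
$$
E_1=\mu-\sum_{r<r_0}\frac{(-\tau)^r}{r!}\mu^\star D^r.
$$
By (9) and (14), $|E_2(P)|\le(H^{O(1)}|\tau|)^{r_0}\|P\|_\infty$. Together with (11), this gives, for $l\le10m$,
$$
\|M_l(E_1)\|_F\le\Lambda^{O(1)}h+(H^{O(1)}|\tau|)^{r_0}.
$$

The tensor $\Delta^rx^{\otimes l}$ is a sum of at most $l^{2r}$ terms, each with identity matrices in $r$ pairs of modes and $x$ in the others. Thus $M_l(\mu^\star D^r)$ is a sum of at most $n(l^2d)^r$ product tensors, and $M_l(E_1)$ is a sum of $H^{O(r_0)}$ of them. Also, $fg$ is a combination of elementary polynomials with absolute coefficients summing to at most $(n+1)^2C^m\le H^{O(r_0)}$. Lemma B.2 and the bound on $E_2$ give
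$$
|E(fg)|\le\Lambda^{O(1)}h+(H^{O(1)}|\tau|)^{r_0}\le\Lambda^{O(1)}h+H^{O(1)}\tau^2.
$$
The last inequality uses (14) and $r_0\ge2$. Expanding $e^{-\tau D}$ to first order with (9) proves (15).

Since $\mu$ has at most $n$ atoms, some $f=\sum_{j=0}^nc_jf_j$ with $\max_j|c_j|=1$ vanishes on its support. Taking $g=f$ in (15) gives $\mu^\star(f^2)\le H^{O(1)}\varepsilon$. For $j\ge1$, (10) gives $|f_0(z_j)|\le\varepsilon$ and $|f(z_j)-c_j|\le n\varepsilon$. Hence $|c_j|\le H^{O(1)}\sqrt\varepsilon$ for $j\ge1$, and we may take $c_0=1$.

The matrix $\Phi$ from Lemma B.3 has $\|\Phi^{-1}\|\le2$. So there is $g=f_0-\sum_{j\ge1}c_j'f_j$, with $\|c'\|\le2\sqrt n\,\varepsilon$, that vanishes at every $z_j$. Now $\mu(fg)=\mu^\star(fg)=0$, and (15) becomes
$$
|\tau|\,|\mu^\star(D(fg))|\le\Lambda^{O(1)}h+H^{O(1)}\tau^2.\tag{16}
$$
Moreover, $\|fg-f_0^2\|_\infty\le H^{O(1)}\sqrt\varepsilon$.

It remains to bound $\mu^\star(D(f_0^2))$ from below. With $G(t)=q(1-t^2)^2$,
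$$
\Delta(f_0^2)=2G(\langle v,x\rangle)+b\,G''(\langle v,x\rangle).
$$
On the segments from $0$ to $\pm v$, we have $b=0$. Since $G\ge0$, $G(1)=1$, and $|G'|\le16m^2$ on $[-1,1]$,
$$
D(f_0^2)(\pm v)=\int_0^1G(t)\,dt\ge\frac1{32m^2}.
$$
On the segments to all other true atoms, $|\langle v,x\rangle|\le1-\delta^2/2$. On that interval $G\le\varepsilon^2$, so the Markov–Kellogg inequality gives $|G''|\le H^{O(1)}\varepsilon^2$. Using (9), we conclude that
$$
\mu^\star(D(fg))\ge\frac w{32m^2}-H^{O(1)}\sqrt\varepsilon\ge\frac w{64m^2}.
$$
By (14), the quadratic term in (16) can be absorbed on the left. This proves (12).

*d) Spikes and weights:* In this step, $\lesssim$ hides factors $\Lambda^{O(1)}$ that do not depend on $C_1$. By (9), (11), and (12),
$$
|\mu(P)-\mu^\star(P)|\lesssim h\|P\|_1.
$$
The polynomials $g_j(x)=\sum_k(\Gamma^{-1})_{jk}(1+\langle z_k,x\rangle)^{2m}$ satisfy $g_j(z_k)=\mathbf 1\{j=k\}$. By Lemma B.3, both $\|g_j\|_1$ and their Lipschitz constants on the ball of radius two are $\lesssim1$.

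We obtain $\mu(g_j^2)\ge w/4$ and $\mu(\|x-z_j\|^2g_j^2)\lesssim h$. Hence $\mu$ has an atom $z_j'$, of weight $w_j'$ say, with $\|z_j'-z_j\|^2\lesssim h$. By separation these $n$ atoms are distinct, so they exhaust the support of $\mu$. For $k\ne j$ we have $g_j(z_k')^2\lesssim h$. Testing $g_j^2$ and the coordinates of $(x-z_j)g_j^2$ therefore gives
$$
|w_j'g_j(z_j')^2-w_j|\lesssim h,\qquad w_j'g_j(z_j')^2\|z_j'-z_j\|\lesssim h.
$$
Thus $\|z_j'-z_j\|\lesssim h$, and then $|w_j'-w_j|\lesssim h$. Both measures are symmetric, so this matching respects antipodal pairs. With (12), we get $\operatorname{dist}(\theta,\theta^\star)\lesssim h$.

*e) Removal of the tameness assumption:* Let $\theta$ be arbitrary, with $h\le\varepsilon_1=\Lambda^{-C_2}$ and $C_2$ large compared with $C_1$. We use the inequalities $\mathrm{TV}\le h\le\sqrt{2\,\mathrm{TV}}$ for total variation distance.

Suppose that $\|x_k\|^2+\sigma^2>8V$, and let $t$ be a leading unit eigenvector of that component's covariance. The event $\langle t,y\rangle^2>2V\ln(1/\varepsilon_1)$ has probability at most $2\varepsilon_1$ under $\theta^\star$. Under component $k$, it has probability at least $\varepsilon_1^{1/4}/C$. Hence $\pi_k\le C\varepsilon_1^{3/4}$.

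This cannot hold for all $k$, so $\sigma^2\le8V$. Replacing the spikes of all such components by zero gives a tame $\theta'$ with $h(\theta')\le C\sqrt K\,\varepsilon_1^{3/8}$. Step d) then gives $\operatorname{dist}(\theta',\theta^\star)<\delta/2$. Every true spike has norm at least $\delta/2$, so $\theta'$ has no zero spike. Thus no spike was replaced, and $\theta$ is tame. ∎

## Appendix D. Proof of Lemma II.4

With probability at least $1-\eta/8$, we have $\Lambda^{-O(1)}\le\|y_1\|\le\Lambda^{O(1)}$. Condition on such a $y_1$. One run of Algorithm 1 then has
$$
L=2m,\qquad R_0\in[1,2],\qquad|\sigma_0^2-\sigma^{\star2}|\le\Lambda^{O(1)}/\sqrt N.
$$
Consider this run, and let $\mu=\sum_jw_j\delta_{z_j}$ be the symmetric mixing measure of the data divided by $R_0$. Its atoms satisfy the hypothesis of Lemma B.3.

*a) Estimation errors:* By induction, the coordinates of $\varphi_l$, and those of $\psi_l$, are inner products of $\bar x^{\otimes l}$ with an orthonormal family of tensors. Split each tensor into $2^l$ blocks according to which modes use the constant coordinate. Cauchy–Schwarz then shows that each coordinate has $\|\cdot\|_1$-norm at most $2^{l/2}$.

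The polynomials estimated from a data block depend only on earlier blocks. By Lemma B.1 and (9), each estimate of $\mu(P)$ has conditional bias and standard deviation at most $\Lambda^{O(1)}/\sqrt N$. There are $\Lambda^{O(1)}$ entries. By Chebyshev's inequality, with probability at least $1-\eta/8$, all matrices are estimated within $\varepsilon_2=\Lambda^{O(1)}/\sqrt N$ in operator norm.

*b) Projection errors:* The matrix $\mu(\varphi_l\varphi_l^T)$ has rank at most $n$. By Weyl's inequality, its compression to the orthogonal complement of the columns of $U_l$ has norm at most $2\varepsilon_2$. Hence
$$
\|(I-U_lU_l^T)\varphi_l(z_j)\|^2\le4\varepsilon_2/w.
$$
The loss $b_l=\|\bar z_j\|^{2l}-\|\psi_l(z_j)\|^2$ therefore obeys $b_0=0$ and $b_l\le2b_{l-1}+4\varepsilon_2/w$. So $b_{2m}\le\Lambda^{O(1)}\varepsilon_2$.

The Gram matrix of the $\psi(z_j)$ differs from $\Gamma$ by the Gram matrix of the projection residuals, whose trace is the sum of these losses. By Lemma B.3, the matrix $\Psi$ with columns $\sqrt{w_j}\,\psi(z_j)$ is thus $n\times n$ and has smallest singular value at least $\Lambda^{-O(1)}$.

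*c) Extraction of the atoms:* The exact matrices in step 3 are
$$
B_0=\Psi\Psi^T,\qquad B_i=\Psi\operatorname{diag}(\langle e_i,z_j\rangle)_j\,\Psi^T.
$$
The matrix $O=B_0^{-1/2}\Psi$ is orthogonal. Consequently,
$$
X_i=O\operatorname{diag}(\langle e_i,z_j\rangle)_j\,O^T,\qquad w_j=\|B_0^{-1/2}\psi(z_j)\|^{-2}.
$$
The exact matrix in step 4 has eigenvalues $\langle g,z_j\rangle$. With probability at least $1-\eta/4$, these are pairwise at least $\Lambda^{-O(1)}$ apart, and $\|g\|\le\Lambda^{O(1)}$. The largest $K$ select one atom from each antipodal pair.

Since $B_0\succeq\Lambda^{-O(1)}I$, we have $\|\hat X_i-X_i\|\le\Lambda^{O(1)}\varepsilon_2$. By the Davis–Kahan eigenvector bound, each $o_k$ is, up to sign, within $\Lambda^{O(1)}\varepsilon_2$ of the corresponding column of $O$. The same type of bound follows for $\hat z_k$. It also follows for the weights, because $\psi$ is $\Lambda^{O(1)}$-Lipschitz on the ball of radius two and $w_j\ge w/2$. ∎
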